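# Sharp Bounds on Forgetting and Generalization in Continual Learning with Adaptive Stopping via the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning (CL) fits one model to $T$ tasks in turn. In the Neural Tangent Kernel (NTK) regime, the available training-time bounds on population forgetting and generalization error grow linearly in $T$, and they presuppose that every training time is fixed in advance. We determine the exact worst-case statistical error of both metrics. Let $N$ be the total sample size, $Q$ the observed sum of squared per-task displacements, and $m$ the number of tasks whose stopping time depends on earlier data. With probability $1-\delta$, at every moment of the current task, both metrics lie within
$$O\Big(\sqrt{(Q+\sqrt{mQ}+\log(2/\delta))/N}\Big)$$
of their empirical values. Matching lower bounds show that each of the three terms is necessary. For displacements of unit order, this gains a factor $T$ in the complexity term and $\sqrt T$ in the confidence term, even if every stopping time is adaptive. When the kernel changes arbitrarily between tasks, the complexity becomes $TQ$, and we show that this is unavoidable. We also obtain a fast rate for the clipped squared loss. The proofs rest on a rate–distortion potential whose growth along kernel gradient flow we control for every stopping rule.

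## 1 Introduction

A continual learner sees its tasks one after another and should end up good at all of them. Later training can undo earlier training, which is known as *catastrophic forgetting* (McCloskey & Cohen, 1989). Forgetting can be measured on the training sets, but what matters is its value on the task distributions.

The NTK regime (Jacot et al., 2018) makes this question tractable without distributional assumptions. Bennani et al. (2020) and Doan et al. (2021) treat converged models. The paper *Understanding the Dynamics of Forgetting and Generalization in Continual Learning via the Neural Tangent Kernel*, cited below as [Anon], states high-probability bounds at intermediate times. Its Theorem 1 charges every task for the displacements of all $T$ tasks. Stability arguments (Taheri et al., 2025; Zheng et al., 2026) can avoid this accumulation. Their bounds hold in expectation, require preset schedules, and diverge as training continues.

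**Table 1:** Statistical terms for $n$ samples and displacement $B$ per task, with $c=\rho=\kappa=1$.

| Result | Kernels | Stopping times | Complexity term | Confidence term |
|---|---|---|---|---|
| [Anon], Theorem 1 | task-dependent | preset | $TB/\sqrt n$ | $\sqrt{\log(2/\delta)/n}$ |
| Ours | task-dependent | adaptive | $\sqrt T B/\sqrt n$ | $\sqrt{\log(2/\delta)/(nT)}$ |
| Ours | common or nested | adaptive | $(B+\sqrt B)/\sqrt n$ | $\sqrt{\log(2/\delta)/(nT)}$ |
| Ours | common or nested | preset | $B/\sqrt n$ | $\sqrt{\log(2/\delta)/(nT)}$ |

Two obstacles stand in the way of a sharp bound. (1) The model may travel a distance $TB$, so no ball around the initialization is small enough. (2) Natural rules, such as stopping once the loss crosses a threshold, depend on earlier data. One changed sample can then change every later training time, and the learner need not be stable.

We handle both by tracking the information needed to locate the model, plus the squared error that remains. Our contributions are:

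- Two-sided bounds on forgetting and generalization error that use the observed displacements, hold uniformly in the current training time, and allow adaptive stopping (Theorem 1).
- Matching lower bounds, which identify the price of adaptive stopping (Theorem 2) and of changing kernels (Theorem 3).
- A rate of order $1/N$ for the clipped squared loss, and a population guarantee for orthogonal gradient descent (Section 4).

**Related Work.** Appendix B discusses earlier results and the origins of our techniques.

## 2 Preliminary

### 2.1 Problem Setup

There are $T\ge2$ tasks. Task $\tau$ has a training set $S_\tau=(X_\tau,Y_\tau)$ of $n_\tau$ i.i.d. draws from a distribution $\mathcal D_\tau$, and the training sets are independent. All spaces are standard Borel. The evaluation loss $\ell$ takes values in $[0,c]$ and is $\rho$-Lipschitz in its first argument. Its population and empirical averages are $L_{\mathcal D_\tau}$ and $L_{S_\tau}$.

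Let $f_\tau$ be the model after task $\tau$, where the last task has been trained for time $t_T$. As in [Anon], *forgetting* and *overall generalization error* are
$$F=\frac1{T-1}\sum_{\tau<T}\big(L_{\mathcal D_\tau}(f_T)-L_{\mathcal D_\tau}(f_\tau)\big),\qquad G=\frac1T\sum_{\tau\le T}L_{\mathcal D_\tau}(f_T).$$
Replacing $L_{\mathcal D_\tau}$ by $L_{S_\tau}$ defines $\hat F$ and $\hat G$. The effective sample size is $N=T^2/\sum_\tau n_\tau^{-1}$, which equals $nT$ when $n_\tau\equiv n$.

### 2.2 Kernel Regime for Continual Learning

The initial model $f_0$ and the kernels $K_1,\dots,K_T$ do not depend on the samples. Each $K_k$ is measurable, has a separable reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, and satisfies $\mathbb E_{\mathcal D_\tau}K_k(x,x)\le\kappa^2$ for all $\tau$. We call the kernels *nested* if every $K_{k+1}-K_k$ is positive semidefinite. This includes the infinite-width limit, where all tasks share one NTK.

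Task $k$ starts from $f_{k-1}$ and runs gradient flow on the mean squared error,
$$\tfrac{d}{dt}f(x)=-\tfrac1{n_k}K_k(x,X_k)\big(f(X_k)-Y_k\big),$$
for a time $t_k\in[0,\infty]$. Put $\tilde Y_k=Y_k-f_{k-1}(X_k)$ and $E_k=I-\exp(-t_kK_k(X_k,X_k)/n_k)$. The update $u_k=f_k-f_{k-1}$ and its length $B_k=\|u_k\|_{\mathcal H_k}$ satisfy
$$u_k=K_k(\cdot,X_k)E_kK_k(X_k,X_k)^+\tilde Y_k,\qquad B_k^2=\tilde Y_k^\top E_k^2K_k(X_k,X_k)^+\tilde Y_k,$$
where $^+$ is the pseudoinverse. Our bounds use the observable, dimensionless quantity
$$Q=\frac{\rho^2\kappa^2}{c^2}\sum_{k=1}^TB_k^2 .$$

Each $t_k$ may be **any measurable function of $S_1,\dots,S_k$**. Task $k$ is *adaptive* unless $t_k$ is a function of $S_k$ alone. We write $m$ for the number of adaptive tasks $k<T$. Preset times give $m=0$.

## 3 Theoretical Result

Throughout, $C$ and $c_0$ denote positive universal constants.

**Theorem 1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $t_T\in[0,\infty]$,*
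$$\max\{|F-\hat F|,\ |G-\hat G|\}\le C\,c\,\sqrt{\frac{\mathcal C+\log(2/\delta)}{N}},\qquad 
\mathcal C=\begin{cases}Q+\sqrt{mQ}&\text{for nested kernels},\\ TQ&\text{for arbitrary kernels}.\end{cases}$$

The proof, with explicit constants, is in Appendix D. The nested case is the main result. The other case needs only a standard Rademacher argument on the pooled sample. We compare the theorem with Theorem 1 of [Anon] in two respects.

(1) *Statistical terms.* Take $n_\tau\equiv n$ and $K_k(x,x)\equiv\kappa^2$. The complexity term of [Anon] is of order $\rho\kappa\sum_k\bar B_k/\sqrt n$. Here $\bar B_k\ge B_k$ is defined with $E_k$ in place of $E_k^2$. Ours is of order at most $\rho\kappa(\sum_kB_k^2/n)^{1/2}$ for all kernels and stopping rules. For nested kernels and preset times it is smaller by a further $\sqrt T$.

(2) *Empirical terms.* Both $\hat F$ and $\hat G$ are explicit functions of the cross-task kernels, because
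$$f_T(X_\tau)-Y_\tau=-(I-E_\tau)\tilde Y_\tau+\sum_{k>\tau}K_k(X_\tau,X_k)E_kK_k(X_k,X_k)^+\tilde Y_k .$$
We keep them exact. [Anon] replaces the squared norm of the sum by the sum of squared norms. That step is invalid, and Appendix E.5 gives a counterexample to the resulting inequalities.

### 3.1 The Impact of Adaptive Stopping

A stopping time is a single number, but it can steer the model toward noise in all earlier training sets.

> **Q1:** Is the term $\sqrt{mQ}$ a real cost of adaptive stopping?

Our lower bounds take $c=\rho=\kappa=1$, $n_\tau\equiv n$, and the ramp loss $\ell(v,y)=\frac12-\operatorname{clip}(v)\operatorname{sgn}(y)$, where $\operatorname{clip}$ truncates to $[-\frac12,\frac12]$.

**Theorem 2.** *Let $n\ge1$, $T\ge2$, $0\le m<T$, $q\ge1$ and $0<\delta\le c_0$. There is an instance with one common kernel, at most $m$ adaptive tasks, and $Q\le q$ surely, in which each of $G-\hat G$ and $|F-\hat F|$ is at least*
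$$c_0\min\Big\{1,\sqrt{\big(q+\sqrt{mq}+\log(1/\delta)\big)/N}\Big\}$$
*with probability at least $\delta$.*

**Remark 1.** Theorems 1 and 2 match in all five parameters. They locate a transition at $Q\asymp m$. Above it, arbitrary stopping rules cost only a constant factor. Below it, adaptivity multiplies the complexity term by order $(m/Q)^{1/4}$. Thus adaptive stopping overfits most when there are many short training phases.

### 3.2 The Impact of Task-Dependent Kernels

With a common kernel and preset times, later tasks cannot enlarge a perturbation of the model. A new kernel can enlarge it.

> **Q2:** Must the complexity rise to $TQ$ when the kernels are unrelated?

**Theorem 3.** *Let $T\ge2$, $q\ge1$ and $n\ge Tq$. There is an instance with deterministic kernels and preset times in which, with probability at least $c_0$,*
$$Q\le q\qquad\text{and}\qquad\min\{F-\hat F,\ G-\hat G\}\ge c_0\sqrt{Tq/N}.$$

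**Remark 2.** If kernels may depend arbitrarily on earlier samples, no bound in terms of $Q$, $T$ and $\delta$ can vanish as $N\to\infty$ (Appendix E.5).

## 4 Fast Rates and Orthogonal Gradient Descent

### 4.1 Clipped Squared Loss

> **Q3:** Can the rate $N^{-1/2}$ be improved when the final model fits the data well?

**Theorem 4.** *Let $\ell(v,y)=\min\{(v-y)^2/2,\,c\}$ and $\rho=\sqrt{2c}$. Suppose that the kernels are nested, $K_T(x,x)\le\kappa^2$ for all $x$, and $n_\tau\equiv n$. With probability at least $1-\delta$, for all $t_T\in[0,\infty]$,*
$$G\le2\hat G+C\,c\,\frac{Q\log^2N+\sqrt{mQ}\,\log N+\log(2/\delta)}{N}.$$

For unit displacements the complexity term is $\log^2(N)/n$, against $T/\sqrt n$ in [Anon].

### 4.2 Orthogonal Gradient Descent

For a common kernel $K$, Orthogonal Gradient Descent (OGD; Farajtabar et al., 2020) projects the gradient onto the orthogonal complement of $\{K(\cdot,x):x\in X_1\cup\dots\cup X_{k-1}\}$. It then coincides with the OGD+ of [Anon]. Define $Q$ from the RKHS norms of these projected updates.

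**Proposition 1.** *Under OGD with any stopping rules, $\hat F=0$ and Theorem 1 holds with $\mathcal C=Q$.*

Orthogonal updates therefore remove the price of adaptive stopping.

## 5 Conclusion

For kernel gradient flow with a common kernel, the worst-case statistical error of forgetting and generalization is governed by $Q+\sqrt{mQ}+\log(1/\delta)$. It depends on the squared steps of the trajectory and on how often earlier data influence stopping. The total distance travelled becomes relevant only when the kernel changes.

## References

[Anon] Anonymous. Understanding the dynamics of forgetting and generalization in continual learning via the neural tangent kernel. Manuscript.

N. Aronszajn. Theory of reproducing kernels. *Trans. AMS*, 1950.

A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

M. Bennani, T. Doan, M. Sugiyama. Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942, 2020.

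A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. *ICML*, 2015.

Y. Chen et al. Generalization bound of gradient flow through training trajectory and data-dependent kernel. arXiv:2506.11357, 2025.

T. Doan et al. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. *AISTATS*, 2021.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *PTRF*, 2020.

M. Farajtabar et al. Orthogonal gradient descent for continual learning. *AISTATS*, 2020.

L. Friedman, R. Meir. Data-dependent and oracle bounds on forgetting in continual learning. *CoLLAs*, 2025.

M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. *ICML*, 2016.

A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. *NeurIPS*, 2018.

J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. *NeurIPS*, 2002.

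T. Liu, G. Lugosi, G. Neu, D. Tao. Algorithmic stability and hypothesis complexity. *ICML*, 2017.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

M. McCloskey, N. Cohen. Catastrophic interference in connectionist networks. *Psychology of Learning and Motivation*, 1989.

R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.

T. Nguyen-Cung, B. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

M. Sefidgaran, A. Gohari, G. Richard, U. Şimşekli. Rate-distortion theoretic generalization bounds for stochastic learning algorithms. *COLT*, 2022.

N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

H. Taheri, A. Ghosh, A. Mazumdar. On the theory of continual learning with gradient descent for neural networks. arXiv:2510.05573, 2025.

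A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

G. Zheng et al. Fine-grained analysis of catastrophic forgetting in continual learning via algorithmic stability. arXiv:2610.31551, 2026.

## A Additional Statement

**Limitations.** Stopping rules may not look at future tasks, and finite-width feature learning is not covered. The lower bounds use constructed kernels and the ramp loss, so a particular NTK or loss may behave better. Theorem 3 requires $n\ge Tq$. We do not know whether the logarithms in Theorem 4 are needed.

## B Related Works

**Theoretical analysis of CL.** The closest work is [Anon], whose model and metrics we use. Taheri et al. (2025) bound the expected delayed generalization gap of two-layer quadratic networks. Zheng et al. (2026) show that for convex, smooth, $L$-Lipschitz losses, the expected gap of SGD on an old task is at most $2L^2/n$ times the sum of that task's step sizes. For short preset schedules this can be smaller than our bound. It gives no guarantee at convergence and does not cover adaptive stopping. Friedman & Meir (2025) give PAC-Bayes bounds on forgetting for randomized predictors.

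**General-purpose bounds.** Chen et al. (2025) bound the generalization gap of single-task gradient flow through its trajectory. Liu et al. (2017) take the Rademacher complexity of a ball around the mean output. Applied with whole tasks as coordinates, their argument needs nonadaptive times and almost-sure bounds on each $B_k$, and it multiplies the complexity term by $\sqrt{\log(1/\delta)}$. The sharp uniform-stability bound of Nguyen-Cung & Nguyen (2026) also needs small sensitivity to each sample, which adaptive stopping can destroy.

**Techniques.** Bounding generalization tails by rate–distortion quantities of tilted laws is due to Sefidgaran et al. (2022), building on Xu & Raginsky (2017). Conditioning on the bad event goes back to Marton (1986). Non-expansiveness was used for generalization by Hardt et al. (2016). Revealing information until more of it no longer helps is related to Raghavendra & Tan (2012) and Eldan (2020), and chaining with information appears in Asadi et al. (2018).

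Theorem 4 is an optimistic rate in the sense of Srebro et al. (2010), proved with the Gaussian perturbation of Langford & Shawe-Taylor (2002). Our adaptive lower bound resembles the boosting attack of Blum & Hardt (2015). The main new ingredient is Lemma 3.

## C Kernel Gradient Flow

Fix a kernel $K$ with RKHS $\mathcal H$. Let $u(w;S,t)$ be the displacement after running the flow on $S$ for time $t$ from $f_0+w$, where $w\in\mathcal H$.

**Lemma 1.** *(a) For fixed $(S,t)$, the map $w\mapsto u(w)$ is continuous and affine, and $\langle w-w',u(w)-u(w')\rangle\le0$.*

*(b) For fixed $(w,S)$, the curve $t\mapsto u(t)$ is continuous on $[0,\infty]$, starts at $0$, and satisfies*
$$\|u(t)-u(s)\|^2\le\|u(t)\|^2-\|u(s)\|^2\qquad(s\le t).$$
*In particular its norm is nondecreasing, and a point of the curve is determined by its norm.*

*Proof.* Let $\Sigma=\frac1n\sum_iK(\cdot,x_i)\otimes K(\cdot,x_i)$, and let $w^\circ$ be the minimum-norm least-squares fit to $Y-f_0(X)$. The flow is $\dot w=-\Sigma(w-w^\circ)$, so
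$$u=-(I-e^{-t\Sigma})(w-w^\circ).$$
Part (a) follows from $I-e^{-t\Sigma}\succeq0$. For (b), diagonalize the finite-rank operator $\Sigma$ and use $(a-b)^2\le a^2-b^2$ for $0\le b\le a$ in each coordinate. ∎

## D Proof of Theorem 1

**Normalization.** Divide $\ell$ by $c$, multiply predictions and labels by $\rho/c$, divide the kernels by $\kappa^2$, and multiply the times by $\kappa^2$. This gives $c=\rho=\kappa=1$ and $Q=\sum_kB_k^2$.

**Uniformity in $t_T$.** Both sides of the claimed inequality are continuous in $t_T\in[0,\infty]$. If it fails at some time, it therefore fails at a rational time. Let $t_T$ be the first such rational in a fixed enumeration, or $0$ if there is none. This is a measurable function of the data. It thus suffices to prove the bound for one rule with at most $m+1$ adaptive tasks.

**Tools.** We use four standard facts.

- (T1) *Donsker–Varadhan.* For bounded $W$, $\mathbb E_\nu W\le\mathrm{KL}(\nu\|P)+\log\mathbb E_Pe^W$.
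- (T2) *Bounded differences.* If $W$ is a function of independent variables and changing the $i$th alters it by at most $c_i$, then $\log\mathbb Ee^{W-\mathbb EW}\le\sum_ic_i^2/8$.
- (T3) *Contraction with an offset* (Meir & Zhang, 2003). Let $\epsilon_i$ be independent random signs. If $|\alpha_i(h)-\alpha_i(h')|\le|\beta_i(h)-\beta_i(h')|$ for all $i,h,h'$, then for any function $b$,
$$\mathbb E\sup_h\Big\{b(h)+\sum_i\epsilon_i\alpha_i(h)\Big\}\le\mathbb E\sup_h\Big\{b(h)+\sum_i\epsilon_i\beta_i(h)\Big\}.$$
- (T4) *Comparison of RKHS norms* (Aronszajn, 1950). If $K'-K$ is positive semidefinite, then $\mathcal H_K\subseteq\mathcal H_{K'}$ and $\|h\|_{K'}\le\|h\|_K$. Also, $\|\sum_kh_k\|^2_{\sum_kK_k}\le\sum_k\|h_k\|_{K_k}^2$.

### D.1 Rademacher Complexity around a Fixed Center

Let $(x_i,y_i)$ be independent, and let $p_i\ge0$ be weights with $\sum_ip_i^2\le\sigma^2$. Define
$$\Gamma(f)=\sum_ip_i\big(\mathbb E\,\ell(f(x_i),y_i)-\ell(f(x_i),y_i)\big),$$
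where the expectation is taken with $f$ held fixed.

**Lemma 2.** *If $\mathbb EK(x_i,x_i)\le1$ for all $i$, then for every fixed function $g$ and every $\lambda\in\mathbb R$,*
$$\log\mathbb E\exp\sup_{h\in\mathcal H}\{\lambda\Gamma(g+h)-\|h\|^2\}\le\tfrac98\lambda^2\sigma^2 .$$

*Proof.* Call the supremum $W$. It has bounded differences $|\lambda|p_i$, so (T2) gives $\log\mathbb Ee^W\le\mathbb EW+\lambda^2\sigma^2/8$. Symmetrize, splitting the penalty equally between the sample and its ghost copy, and then apply (T3):
$$\mathbb EW\le\mathbb E\sup_h\Big\{2|\lambda|\sum_i\epsilon_ip_ih(x_i)-\|h\|^2\Big\}=\lambda^2\,\mathbb E\Big\|\sum_i\epsilon_ip_iK(\cdot,x_i)\Big\|^2\le\lambda^2\sigma^2.\qquad∎$$

### D.2 A Rate–Distortion Potential

For a square-integrable random element $w$ of $\mathcal H$, define
$$\mathcal R(w)=\inf_M\Big\{I(w;M)+\mathbb E\|w-\mathbb E[w\mid M]\|^2\Big\}.$$
Here $I$ is mutual information, and $M$ ranges over all random variables jointly distributed with $w$. The value depends only on the law of $w$. A constant $M$ shows that $\mathcal R(w)\le\mathbb E\|w\|^2$.

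**Lemma 3.** *Let $(w,S,t)$ have any joint law, and put $u=u(w;S,t)$. Assume that $\mathbb E\|w\|^2$, $\beta^2:=\mathbb E\|u\|^2$ and $\iota:=I(w;S)$ are finite.*

*(i) If $t$ is a function of $S$, then $\mathcal R(w+u)\le\mathcal R(w)+\iota+2\beta^2$.*

*(ii) In general, $\mathcal R(w+u)\le\mathcal R(w)+\iota+65\beta^2+19\beta$.*

*Proof.* Take $M$ within $\varepsilon$ of the infimum for $w$, and realize it conditionally independently of $(S,t)$ given $w$. Put $\bar w=\mathbb E[w\mid M]$ and $e=w-\bar w$. Data processing gives $I(w+u;M)\le I(w;M)$. Estimating $w+u$ by $\bar w$ therefore yields
$$\mathcal R(w+u)\le\mathcal R(w)+\varepsilon+\beta^2+2\,\mathbb E\langle e,u\rangle.\tag{1}$$

Let $L$ be any discrete random variable with finite entropy $H(L)$. The triple $(M,S,L)$ also competes in the infimum for $w$. By orthogonality, it lowers the squared error by $\mathbb E\|\mathbb E[e\mid M,S,L]\|^2$. It raises the information by $I(w;S,L\mid M)\le\iota+H(L)$, since $I(w;S\mid M)\le I(w,M;S)=\iota$. Near-optimality of $M$ thus forces
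$$\mathbb E\big\|\mathbb E[e\mid M,S,L]\big\|^2\le\iota+H(L)+\varepsilon.\tag{2}$$

**(i)** Put $z=\mathbb E[w\mid M,S]$ and $v=u(z;S,t)$. Since $u$ is affine in $w$, we have $v=\mathbb E[u\mid M,S]$. Lemma 1(a) gives
$$\mathbb E\langle w-z,u\rangle=\mathbb E\langle w-z,u-v\rangle\le0.$$
By (2) with $L$ constant, $\mathbb E\langle e,u\rangle\le\mathbb E\langle z-\bar w,u\rangle\le\beta\sqrt{\iota+\varepsilon}$. Insert this in (1), let $\varepsilon\to0$, and use $2\beta\sqrt\iota\le\beta^2+\iota$.

**(ii)** The idea is to compare $w$ with the mean of starting points that are trained for longer. The flow from that mean is short, and it can be chained.

*Step 1: slicing by stopping time.* Let $s_j$ be the $(1-2^{-j})$-quantile of $t$ given $(M,S)$, and let $s_0=0$. Breaking ties with an independent uniform variable, we obtain $J\in\{1,2,\dots\}$ such that
$$\mathbb P(J=j\mid M,S)=2^{-j},\qquad s_{J-1}\le t\le s_J .$$
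Then $H(J)=\log4$. Put $\Theta=\iota+\log4+\varepsilon$ and
$$z_j=\mathbb E[w\mid M,S,J=j],\qquad r_j^2=\mathbb E[\|u\|^2\mid M,S,J=j],\qquad z=z_{J+1},\qquad r=r_{J+1}.$$
Each slice has twice the conditional probability of the next. Together with (2) for $L=J$, this gives
$$\mathbb Er^2\le2\beta^2,\qquad\mathbb E\|z-\bar w\|^2\le2\,\mathbb E\|z_J-\bar w\|^2\le2\Theta.\tag{3}$$

*Step 2: the comparison flow.* On $\{J=j+1\}$ we have $t\ge s_j$, so $\|u(w;S,s_j)\|\le\|u\|$ by Lemma 1(b). Average over this slice given $(M,S)$. Since the displacement is affine in $w$, Jensen's inequality gives $\|u(z_{j+1};S,s_j)\|\le r_{j+1}$. As $t\le s_J$, the vector $v=u(z;S,t)$ satisfies $\|v\|\le r$.

Lemma 1(a) gives $\langle w-z,u-v\rangle\le0$, and hence
$$\langle e,u\rangle\le\langle z-\bar w,u-v\rangle+\langle e,v\rangle.\tag{4}$$
By (3) and Cauchy–Schwarz, the first term on the right has expectation at most $(2+\sqrt2)\beta\sqrt\Theta$.

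*Step 3: chaining.* For $i\ge0$ let
$$L_i=\min\{\lfloor4^i\|v\|^2/r^2\rfloor,\ 4^i-1\},$$
with $L_i=0$ if $r=0$. Let $v_i$ be the point of the curve $s\mapsto u(z;S,s)$ whose squared norm is $4^{-i}L_ir^2$. It exists and is unique by Lemma 1(b). We have $v_0=0$ and $L_{i-1}=\lfloor L_i/4\rfloor$. The same lemma gives
$$\|v-v_i\|^2\le4^{-i}r^2,\qquad\|v_i-v_{i-1}\|^2\le3\cdot4^{-i}r^2 .$$
The increment $v_i-v_{i-1}$ is a function of $(M,S,J,L_i)$, and $H(J,L_i)\le(i+1)\log4$. Conditioning on these variables and using (2) and (3),
$$\mathbb E\langle e,v\rangle=\sum_{i\ge1}\mathbb E\langle e,v_i-v_{i-1}\rangle\le\sum_{i\ge1}\sqrt{(i+1)\Theta}\cdot\sqrt6\,2^{-i}\beta\le3\sqrt2\,\beta\sqrt\Theta .$$
The last step is Jensen's inequality with $\sum_{i\ge1}2^{-i}(i+1)=3$.

Now (4) gives $\mathbb E\langle e,u\rangle\le8\beta\sqrt\Theta$. Insert this in (1), let $\varepsilon\to0$, and use $16\beta\sqrt{\iota+\log4}\le\iota+64\beta^2+19\beta$. ∎

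### D.3 From a Fixed Center to the Trained Model

Write $w_k=f_k-f_0$ and $\mathbf S=(S_1,\dots,S_T)$, and let $P$ be the product law of $\mathbf S$.

- For nested kernels, let $\mathcal H=\mathcal H_T$ and $\Lambda(q)=65q+19\sqrt{(m+1)q}$.
- For arbitrary kernels, let $\mathcal H$ be the RKHS of $\frac1T\sum_kK_k$ and $\Lambda(q)=Tq$.

In both cases the kernel of $\mathcal H$ satisfies the hypothesis of Lemma 2.

**Lemma 4.** *Let $a>0$, and let $\Psi(\mathbf S,f)$ be bounded and measurable, with $h\mapsto\Psi(\mathbf S,f_0+h)$ continuous on $\mathcal H$. Suppose that for every fixed $h_0\in\mathcal H$,*
$$\log\mathbb E\exp\sup_{h\in\mathcal H}\{\Psi(\mathbf S,f_0+h)-a\|h-h_0\|^2\}\le b.$$
*Then for all $j,\zeta>0$,*
$$P\big(\Lambda(aQ)\le j,\ \Psi(\mathbf S,f_T)>b+j+2\zeta\big)\le e^{-\zeta}.$$

*Proof.* Lemma 1, and hence Lemma 3, remains true when all inner products are multiplied by $a$. So we may take $a=1$.

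Suppose that the event has probability greater than $e^{-\zeta}$. Let $\mu$ be $P$ conditioned on it, so that $D:=\mathrm{KL}(\mu\|P)<\zeta$. All quantities below are computed under $\mu$. Under this law $Q$ is bounded, and hence so are all $u_k$ and $w_k$. We claim that
$$\mathcal R(w_T)\le D+\Lambda(\mathbb E_\mu Q)\le D+j.\tag{5}$$
The second inequality holds because $\Lambda$ is increasing and $\Lambda(Q)\le j$ almost surely.

For arbitrary kernels, (T4) gives $\|w_T\|^2\le TQ$, which proves the first inequality.

For nested kernels, (T4) shows that passing from $\mathcal H_{k-1}$ to $\mathcal H_k$ does not increase $\mathcal R(w_{k-1})$. Apply Lemma 3 in $\mathcal H_k$ to $(w_{k-1},S_k,t_k)$ for $k=1,\dots,T$, starting from $\mathcal R(0)=0$. Since $w_{k-1}$ is a function of $S_{<k}$ and $P$ is a product law,
$$\sum_kI(w_{k-1};S_k)\le\sum_kI(S_{<k};S_k)=\mathrm{KL}\big(\mu\,\big\|\textstyle\bigotimes_k\mu_k\big)\le D,$$
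where $\mu_k$ is the marginal law of $S_k$. By Cauchy–Schwarz, the at most $m+1$ linear terms sum to at most $19\sqrt{(m+1)\mathbb E_\mu Q}$. This proves (5).

Now generate from $w_T$ a variable $M$ within $\varepsilon$ of the infimum, and let $\bar w=\mathbb E_\mu[w_T\mid M]$. For each value of $M$, apply (T1) to the conditional law of $\mathbf S$ and to the supremum centered at $h_0=\bar w$. Averaging over $M$ gives
$$\mathbb E_\mu\Psi(\mathbf S,f_T)-\mathbb E_\mu\|w_T-\bar w\|^2\le b+\mathbb E\,\mathrm{KL}(\mu_{\mathbf S\mid M}\|P)=b+I(w_T;M)+D.$$
Letting $\varepsilon\to0$ and using (5), we get $\mathbb E_\mu\Psi(\mathbf S,f_T)\le b+j+2D<b+j+2\zeta$. This contradicts the definition of $\mu$. ∎

### D.4 Bound on the Generalization Error

For integers $j\ge1$, put
$$\zeta_j=j\log2+\log(6/\delta),\qquad\theta_j=3\sigma\sqrt{j/2+\zeta_j}.$$
Apply Lemmas 2 and 4 with $\Psi=\pm\lambda\Gamma$ and $\lambda^2=8(j+2\zeta_j)/(9\sigma^2)$. For each sign,
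$$P\big(\Lambda(Q)\le j,\ \pm\Gamma(f_T)>\theta_j\big)\le e^{-\zeta_j}=2^{-j}\delta/6 .$$
Take a union bound, and use it at $j=\lfloor\Lambda(Q)\rfloor+1$. With probability at least $1-\delta/3$,
$$|\Gamma(f_T)|\le3\sigma\Delta,\qquad\Delta:=\sqrt{1.2(\Lambda(Q)+1)+\log(6/\delta)}.\tag{6}$$
Give each sample of task $\tau$ the weight $1/(Tn_\tau)$. Then $\Gamma(f_T)=G-\hat G$ and $\sigma^2=1/N$, so $|G-\hat G|\le3\Delta/\sqrt N$.

### D.5 Bound on Forgetting

Give each sample of task $\tau<T$ the weight $1/((T-1)n_\tau)$, and give task $T$ weight zero. Let $\Gamma_\tau$ and $\sigma_\tau^2$ be the contributions of task $\tau$ to $\Gamma$ and to $\sigma^2=\sum_ip_i^2\le4/N$. Then
$$F-\hat F=\Gamma(f_T)-\Gamma^\circ,\qquad\Gamma^\circ=\sum_{\tau<T}\Gamma_\tau(f_\tau).$$
The first term obeys (6).

For the second, apply Lemma 2 in $\mathcal H_\tau$, conditionally on $S_{<\tau}$, with $g=f_{\tau-1}$:
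$$\mathbb E\big[e^{\lambda\Gamma_\tau(f_\tau)-B_\tau^2}\mid S_{<\tau}\big]\le e^{9\lambda^2\sigma_\tau^2/8}.$$
The tower property gives $\mathbb Ee^{\lambda\Gamma^\circ-Q}\le e^{9\lambda^2\sigma^2/8}$. Since $Q\le\Lambda(Q)$, Markov's inequality with the best $\lambda$ yields
$$P\big(\Lambda(Q)\le j,\ \pm\Gamma^\circ>\theta_j\big)\le e^{j-2\theta_j^2/(9\sigma^2)}=e^{-2\zeta_j}.$$
As before, $|\Gamma^\circ|\le3\sigma\Delta$ with probability at least $1-\delta/3$.

With probability at least $1-\delta$ all three estimates hold, and then
$$|G-\hat G|\le3\Delta/\sqrt N,\qquad|F-\hat F|\le12\Delta/\sqrt N .$$
In the nested case $\Lambda(Q)\le75Q+19\sqrt{mQ}+10$. This proves Theorem 1. ∎

## E Additional Proofs

### E.1 Proof of Theorem 2

Take $f_0=0$ and $K(x,x')=\mathbf 1\{x=x'\}$ on a finite set. A *noise task* has uniformly distributed inputs on some subset and independent symmetric labels, which are $\pm1$ unless stated otherwise. For such a task,
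$$L_{\mathcal D}(f)-L_S(f)=\frac1n\sum_{(x,y)\in S}\operatorname{clip}(f(x))\operatorname{sgn}(y).$$
For a point-mass task this gap is zero. The largest of three terms is at least a third of their sum, so it suffices to give one instance for each term.

**The term $q$.** Group the tasks into consecutive pairs, leaving the last one alone if $T$ is odd. Give each group its own $n$ points. Every task is a noise task on the points of its group, with labels $\pm\eta$, where $\eta=\frac12\min\{1,\sqrt{q/N}\}$. Set $t_k=\infty$.

Training replaces the value at each sampled point by the mean of its labels. Hence $|f|\le\eta$ and $Q\le4\eta^2N\le q$. A given point is sampled with probability $p\ge1-1/e$, and the expected gap of $f_\tau$ on task $\tau$ equals $\eta p$. The expected gap of $f_T$ is $\eta p(1-p)$ on the first task of a pair and $\eta p$ on every other task. Therefore
$$\mathbb E(G-\hat G)\ge\eta p/2,\qquad\mathbb E(\hat F-F)\ge\eta p^2/2 .$$
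Both variables are at most $2\eta$, so each exceeds a constant multiple of $\eta$ with constant probability.

**The term $\log(1/\delta)$.** Let the first $T-1$ tasks be noise tasks on one point $x$, with $t_k=0$. Let the last be the point mass at $(x,\frac12)$, with $t_T=\infty$. Then $Q=\frac14$ and
$$G-\hat G=\frac{s}{2N},\qquad F-\hat F=\frac T{T-1}(G-\hat G),$$
where $s$ is a sum of $N_0=n(T-1)\ge N/2$ independent signs. The standard lower bound on binomial tails gives a universal $c_1>0$ such that $s\ge c_1\min\{N_0,\sqrt{N_0\log(1/\delta)}\}$ with probability at least $\delta$, for all $\delta\le c_1$.

**A moment estimate.** Draw $N_0\ge d$ noise samples on points $x_1,\dots,x_d$. Let $s_j$ be the sum of the labels at $x_j$, and let $\nu=N_0/d$. Then $s_j$ is symmetric, $\mathbb Es_j^2=\nu$, and $\mathbb Es_j^4\le\nu+3\nu^2\le4\nu^2$. The Paley–Zygmund inequality gives
$$\mathbb P(|s_j|\ge\sqrt\nu/2)\ge9/64.\tag{7}$$
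If $0\le W\le\sum_j|s_j|$, then $\mathbb EW^2\le dN_0$. The same inequality then gives
$$\mathbb EW\ge\alpha\sqrt{dN_0}\quad\Longrightarrow\quad\mathbb P\big(W\ge\tfrac\alpha2\sqrt{dN_0}\big)\ge\alpha^2/4.\tag{8}$$

**The term $\sqrt{mq}$.** Put $m'=\min\{m,\lfloor T/2\rfloor\}\ge m/2$. If $q>m'$, then $\sqrt{mq}\le\sqrt2\,q$ and the first instance suffices. Otherwise let $d=\lfloor\sqrt{m'q}\rfloor\in[1,m']$ and $g=\lfloor m'/d\rfloor\ge m'/(2d)$.

The first $T-m'$ tasks are noise tasks on $x_1,\dots,x_d$ with $t_k=0$. They contain $N_0\ge N/2\ge d$ samples. Among the remaining tasks, assign $g$ copies of the point mass at $(x_j,1)$ to each $j$. Any leftover tasks are point masses with $t_k=0$.

If $s_j>0$, stop each task assigned to $j$ once $f(x_j)$ has risen by $1/(2g)$. Otherwise stop it at time $0$. Then
$$Q\le\frac d{4g}\le\frac{d^2}{2m'}\le q,\qquad f_T(x_j)=\tfrac12\mathbf 1\{s_j>0\}.$$
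So $G-\hat G=W/N$ with $W=\frac12\sum_j\max\{s_j,0\}$, and $F-\hat F=\frac T{T-1}(G-\hat G)$. By (7) and (8), both are at least a constant multiple of $\sqrt{d/N}$ with constant probability. Since $d\ge\sqrt{mq}/3$, the proof is complete. ∎

### E.2 Proof of Theorem 3

Let $f_0=0$, $T'=\lfloor T/2\rfloor$ and $1\le d\le n$. Put $N_0=n(T-T')$, $\nu=N_0/d$ and $\theta=1/(T'\sqrt\nu)$, and take $0<\varepsilon\le\theta$. The inputs are points $x_j$ and $z_{k,j}$, for $j\le d$ and $k>T-T'$. We specify kernels by feature maps into $\mathbb R^d$, with standard basis $e_j$.

The first $T-T'$ tasks are noise tasks on $x_1,\dots,x_d$. They use the features $\phi(x_j)=\phi(z_{k,j})=e_j$ and the time $n\varepsilon$. Throughout this phase $f=O(\varepsilon)$, and at its end $f(z_{k,j})=\varepsilon s_j+O(\varepsilon^2)$.

Each later task $k$ has inputs uniform on $z_{k,1},\dots,z_{k,d}$, label $0$, and $t_k=\infty$. Its features are
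$$\phi_k(z_{k,j})=(\varepsilon/\theta)e_j,\qquad\phi_k(x_j)=-e_j,\qquad\phi_k=0\text{ elsewhere}.$$
If $z_{k,j}$ is sampled, fitting it moves coordinate $j$ by $-\theta s_j+O(\varepsilon)$. This adds $\theta s_j+O(\varepsilon)$ to $f(x_j)$.

Let $U_j$ count the later tasks that sample their $j$th point. It is independent of $s_j$, and $\mathbb EU_j\ge(1-1/e)T'$. Let $\varepsilon\to0$. The sample space is finite, so the following limits are uniform. First, the limit of $Q$ is at most $T'\theta^2\sum_js_j^2$, which has mean $d/T'$. Second, $N(G-\hat G)$ and $n(T-1)(F-\hat F)$ both tend to
$$W=\sum_j|s_j|\min\{\tfrac12,\theta U_j|s_j|\}\ \ge\ \sum_j\frac{U_j}{T'}\,|s_j|\min\{\tfrac12,|s_j|/\sqrt\nu\}.$$
By (7) and (8), $W$ is at least a constant multiple of $\sqrt{dN}$ with probability at least a universal $p_0>0$.

Choose $d=\lfloor p_0qT'/4\rfloor\le n$. By Markov's inequality, the limit of $Q$ exceeds $q/2$ with probability at most $p_0/2$. A sufficiently small $\varepsilon$ now gives the claim. If this choice makes $d=0$, then $Tq\le12/p_0$ and the second instance of Appendix E.1 suffices. ∎

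### E.3 Proof of Theorem 4

After the reductions of Appendix D, $\ell=s^2$ with $s(v,y)=\min\{|v-y|/2,1\}$. Let $P_\gamma(f)$ and $\hat P_\gamma(f)$ be the task-averaged population and empirical probabilities that $s(f(x),y)>\gamma$. Since $1-e^{-1/3}\ge1/4$, every fixed $f$ satisfies
$$\mathbb E\exp\big(N[P_\gamma(f)/4-\hat P_\gamma(f)/3]\big)\le1.\tag{9}$$

Fix a function $g$ and $\gamma\in(0,1]$. Let $\xi=\eta\sum_i\omega_ie_i$, where $(e_i)$ is an orthonormal basis of $\mathcal H$, the $\omega_i$ are independent standard Gaussians, and $\eta=\gamma/(20\sqrt{2\log(2N)})$. At each $x$, the variable $\xi(x)$ is Gaussian with variance at most $\eta^2$, so $\mathbb P(|\xi(x)|>\gamma/20)\le1/N$. Consequently,
$$\mathbb E_\xi P_{0.95\gamma}(f+\xi)\ge P_\gamma(f)-\tfrac1N,\qquad\mathbb E_\xi\hat P_{0.95\gamma}(f+\xi)\le\hat P_{0.9\gamma}(f)+\tfrac1N .$$

Shifting $\omega$ by the coordinates of $h/\eta$ turns $g+\xi$ into $g+h+\xi$, at a relative entropy of $\|h\|^2/(2\eta^2)$. Apply (T1) to this shift for every $h$, and then apply (9) to $g+\xi$ at level $0.95\gamma$. We obtain $\mathbb Ee^{W_\gamma}\le e^{7/12}$, where
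$$W_\gamma=\sup_h\Big\{\tfrac N4P_\gamma(g+h)-\tfrac N3\hat P_{0.9\gamma}(g+h)-\frac{400\log(2N)}{\gamma^2}\|h\|^2\Big\}.$$

Let $L$ and $\hat L$ be the task-averaged population and empirical losses, and let $\gamma_0=N^{-1/2}$. Then
$$\int_{\gamma_0}^1P_\gamma\,2\gamma\,d\gamma\ge L-\frac1N,\qquad\int_{\gamma_0}^1\hat P_{0.9\gamma}\,2\gamma\,d\gamma\le\frac{\hat L}{0.81},\qquad\int_{\gamma_0}^1\frac{2\,d\gamma}\gamma=\log N .$$
Redefine $W_\gamma=0$ for $\gamma<\gamma_0$, and apply Jensen's inequality to the density $2\gamma$ on $(0,1]$. With $a=400\log(2N)\log N$, this gives
$$\log\mathbb E\exp\sup_h\big\{\tfrac N4(L-2\hat L)(g+h)-a\|h\|^2\big\}\le\tfrac7{12}+\tfrac14<1.$$
Now use Lemma 4 with $\zeta=j\log2+\log(1/\delta)$ and take a union bound over $j\ge1$. With probability at least $1-\delta$,
$$\tfrac N4(G-2\hat G)\le1+2.4(\Lambda(aQ)+1)+2\log(1/\delta).$$
Since $a\le800\log^2N$, the theorem follows. ∎

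### E.4 Proof of Proposition 1

The update $u_k$ lies in the span of the functions $K(\cdot,x)$ for inputs of tasks $1,\dots,k$. It is orthogonal to those of tasks $1,\dots,k-1$. It therefore vanishes on all earlier training inputs, which gives $\hat F=0$.

The updates are also mutually orthogonal, so $\|w_T\|^2=Q$ after normalization. Hence (5) holds with $\Lambda(q)=q$. The rest of Appendices D.3–D.5 uses only that $u_k\in\mathcal H$ is a function of $S_1,\dots,S_k$, and so it applies unchanged. ∎

### E.5 Two Counterexamples

**The cross-task terms of [Anon].** Take $K\equiv1$, $f_0=0$, inputs uniform on $[0,1]$, and $\ell=\min\{(v-y)^2/2,\frac12\}$. Let task $\tau$ have the constant label $\tau/T$, and train to convergence. Then $f_\tau\equiv\tau/T$, so $F$ and $G$ tend to $1/6$ as $T\to\infty$. For fixed $\delta$, the right-hand sides of (13) and (14) in [Anon] are $O(1/T+1/\sqrt n)$. Both inequalities therefore fail for large $n$ and $T$.

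To make the Gram matrices invertible, use large finite times and $K(x,x')=e^{-\varepsilon|x-x'|}$ with small $\varepsilon>0$. The violation persists, because $(1-e^{-t\lambda/n})/\lambda$ extends continuously to $\lambda=0$.

**Sample-dependent kernels.** Take $T=2$, $f_0=0$ and the ramp loss. Task 1 is a noise task on $[0,1]$ with $t_1=0$. Let $g$ equal the observed label at each training input of task 1, equal $1$ at $x=2$, and vanish elsewhere. Task 2 is the point mass at $(2,\frac12)$, with $K_2(x,x')=g(x)g(x')$ and $t_2=\infty$. Then $f_2=g/2$, $Q=\frac14$, and $G-\hat G=\frac14$ almost surely for every $n$.
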